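\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asA}{A}
\newtheorem{asB}{B}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\TT{\mathbb{T}}
\def\df{\mathrm{d}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\sinc{\operatorname{sinc}}

\title{Exact minimax risk for a decaying power drift\\ in analytic Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotic minimax quadratic risk, including its constant, for the coefficient of a drift $\xi(1+t)^m$, with known $m<0$, in a stationary Gaussian process with known covariance. The mesh $h$ tends to zero, and the horizon grows faster than $\log(1/h)$ and at most polynomially in $1/h$. We treat two settings. In the first, the spectral density is continuous and positive with tail $A|\omega|^\rho e^{-\kappa|\omega|}$, and the process is observed exactly or with Gaussian errors of known bounded variance. In the second, the kernel is Gaussian and the errors have a known fixed positive variance. In both, the reciprocal of the risk is asymptotically the classical horizon term plus an explicit mesh term that does not involve the horizon. In the first setting the mesh term is exponential in $1/h$ for exact observations. For errors of fixed variance it is $h^{-\vartheta}$ up to a power of $\log(1/h)$, where $\vartheta=(2/\pi)\arcsin e^{-\pi/\kappa}$. In the second setting it is $h^{-1+o(1)}$.

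\begin{flushleft}
{\it Keywords:} Gaussian processes, high-frequency data, localized drift, measurement error, minimax lower bound
\vspace{1mm}\\
{\it MSC2020:} {\bf 62M10}; 62C20, 60G15.
\end{flushleft}
\end{abstract}

\section{Introduction}

A trend observed through stationary Gaussian noise can be estimated more accurately by observing for longer or by sampling more often. The gain from a longer horizon is described by the regression theory of Grenander and Rosenblatt~\cite{gr57}. The gain from a finer mesh is less well understood, especially for the very smooth kernels that are common in Gaussian process modeling.

We consider
\begin{equation}\label{true}
X_t=Z_t+\xi F(t),\qquad F(t)=\int_0^t(1+s)^m\,\df s,\qquad m<0,
\end{equation}
where $Z$ is a centered stationary Gaussian process and $\xi$ is unknown. The process is sampled at $t_i=ih_n$, $i=0,\dots,n$, possibly with measurement errors, and $h_n\to0$, $T_n:=nh_n\to\infty$.

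Shimizu~\cite{s26} analyzed least squares on first-order increments in this model. For exact observations with Gaussian or Ornstein--Uhlenbeck (OU) noise, that estimator has normalization $T_n^{2m+1}$ if $-1/2<m<0$ and $\log T_n$ if $m=-1/2$, and it is inconsistent if $m<-1/2$. The mesh does not enter these rates. For $m<0$ the proof needs only a continuous kernel with positive spectral density, so it also applies to the rational quadratic kernel listed in the same paper. A related inconsistency result for exponential drift appears in \cite{s25}. The question of what other estimators can achieve for localized drifts is explicitly left open in \cite{s26}.

We answer it for \eqref{true}, with known covariance, in two settings.
\begin{itemize}
\item[(i)] The spectral density is continuous, positive and asymptotic to $A|\omega|^\rho e^{-\kappa|\omega|}$. The errors have any bounded variance, including zero. This covers the integrable rational quadratic kernels.
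\item[(ii)] The kernel is Gaussian, and the errors have a fixed positive variance.
\end{itemize}
If $T_n$ grows faster than $\log(1/h_n)$ and at most polynomially in $1/h_n$, then
\[
\text{minimax risk}\ \sim\ (\cH_n+\cM_n)^{-1}.
\]
Here $\cH_n$ is the Grenander--Rosenblatt information, which does not involve the mesh, and $\cM_n$ is an explicit quantity that does not involve the horizon. The same formula, with the same $\cM_n$ and a centered version of $\cH_n$, holds for estimators that use only the increments.

The mesh term always diverges in these settings, so the consistency boundary at $m=-1/2$ disappears. In setting (i) with errors of fixed variance, $\cM_n$ is $h_n^{-\vartheta}$ up to a logarithmic factor, where
\[
\vartheta=\frac2\pi\arcsin e^{-\pi/\kappa}.
\]
The exponent depends on the tail of the noise spectrum and not on $m$. Without errors, $\cM_n$ is exponential in $1/h_n$, and one formula covers all error levels in between. In setting (ii), $\cM_n=h_n^{-1}\exp\{-(c+o(1))\log^{3/4}(1/h_n)\}$ for an explicit $c>0$.

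The closest statistical results that we know concern polynomial means. Xu and Stein~\cite{xs17} studied the quadratic form that defines our Fisher information for monomials, under the Gaussian kernel on a fixed interval. Dette and Zhigljavsky~\cite{dz21} related consistent estimation of a polynomial mean to determinacy of the spectral moment problem, and obtained rates for a constant mean from derivatives at one point. Qaqish, Banerjee and Li~\cite{qbl26} found minimax rates for the covariance parameters of the Gaussian kernel with measurement errors, on a fixed domain and with known mean. None of these results treats a drift with a singularity, which is what produces $\cM_n$.

On the analytic side, Borichev, Kononova and Sodin~\cite{bks20} and Gubkin~\cite{g26} estimate the logarithm of a closely related extremal quantity for a fixed measure, up to constant factors. In our problem the measure varies with $n$, the relevant evaluation point moves, and we need asymptotic equivalence of the quantity itself. Like those authors, we start from Szeg\H{o}'s outer function and approximate its reciprocal. The approximation uses Ingham's products of sinc functions~\cite{i34}, and the low frequencies are handled by a normal family argument of the kind used by Lubinsky~\cite{l08}. Power laws with harmonic measure exponents are familiar in analytic continuation from inexact data; see Trefethen~\cite{t20} and Grabovsky and Hovsepyan~\cite{gh20}. Our $\vartheta$ is an exponent of this type.

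Section~\ref{sec:models} defines the risks and states the assumptions. Section~\ref{sec:main} gives the theorems and examples, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in Section~\ref{sec:proofs}.

\subsection*{Notation}
\begin{itemize}
\item For positive sequences, $x_n\sim y_n$ means that the ratio tends to one, and $x_n\asymp y_n$ that it is bounded above and away from zero.
\item $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(0,1)$, and $\sinc x=(\sin x)/x$.
\end{itemize}

\section{Models and Assumptions}\label{sec:models}

The observations are
\[
Y_i=X_{t_i}+\tau_n\varepsilon_i,\qquad i=0,\dots,n,
\]
where $X$ is given by \eqref{true} and the $\varepsilon_i$ are independent standard normal variables, independent of $Z$. The choice $\tau_n=0$ is the model of \cite{s26}. The parameter $\xi$ lies in a bounded open interval $\Xi$. The exponent $m<0$, the error level $\tau_n\ge0$ and the kernel
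\[
K(t)=\E[Z_tZ_0]=\frac1{2\pi}\int_\R e^{i\omega t}f(\omega)\,\df\omega
\]
are known. We put $\eta_n=\tau_n^2h_n$, which is the spectral level of the errors. One of the following two conditions is imposed on the noise.

\begin{asA}
The density $f$ is continuous and positive, and $f(\omega)\sim A|\omega|^\rho e^{-\kappa|\omega|}$ as $|\omega|\to\infty$ for some $A,\kappa>0$ and $\rho\in\R$. The sequence $\tau_n$ is bounded.
\end{asA}

\begin{asA}
$K(t)=ae^{-bt^2/2}$ with $a,b>0$, so that $f(\omega)=a\sqrt{2\pi/b}\,e^{-\omega^2/(2b)}$. The error level $\tau_n=\tau>0$ is fixed.
\end{asA}

The sampling scheme satisfies the following condition.

\begin{asB}
$h_n\to0$, $T_n/\log(1/h_n)\to\infty$, and $T_n=O(h_n^{-C})$ for some $C$.
\end{asB}

For example, B1 holds if $T_n=n^\lambda$ with $0<\lambda<1$.

\paragraph{Minimax risks and information.}
Let
\[
\cR_n=\inf_{\widetilde\xi}\sup_{\xi\in\Xi}\E_\xi(\widetilde\xi-\xi)^2,
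\]
where the infimum is over all estimators. Define $\cR_n^\Delta$ in the same way, using only estimators that are functions of the increments $Y_i-Y_{i-1}$. These are the estimators that do not change when a constant is added to the data.

Let $\Sigma_n$ be the covariance matrix of the observations and $\mathbf F=(F(t_i))_{i=0}^n$. Put
\[
I_n(\ell)=(\mathbf F-\ell\mathbf 1)^\top\Sigma_n^{-1}(\mathbf F-\ell\mathbf 1),\qquad
I_n=I_n(0),\qquad I_n^\Delta=\min_{\ell\in\R}I_n(\ell).
\]
The Fisher information of the sample is $I_n$. That of the increments is the maximum of $(v^\top\mathbf F)^2/v^\top\Sigma_nv$ over $v\ne0$ with $v^\top\mathbf 1=0$, which equals $I_n^\Delta$.

The generalized least squares estimator is normal with mean $\xi$ and variance $1/I_n$. The van Trees inequality~\cite{gl95} bounds a Bayes risk from below by the reciprocal of the sum of the sample information and the prior information. With the squared cosine prior on $\Xi$, these two facts give
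\begin{equation}\label{vantrees}
\frac1{I_n+4\pi^2/|\Xi|^2}\le\cR_n\le\frac1{I_n}.
\end{equation}
The same bounds relate $\cR_n^\Delta$ to $I_n^\Delta$. Finally, define the horizon terms
\[
\cH_n=\frac1{f(0)}\int_0^{T_n}F(t)^2\,\df t,\qquad
\cH_n^\Delta=\frac1{f(0)}\min_{\ell\in\R}\int_0^{T_n}\{F(t)-\ell\}^2\,\df t.
\]

\section{Main Results and Examples}\label{sec:main}

\subsection{Main Theorems}

We begin with exponential spectral tails. Under A1, set
\[
q=e^{-\pi/\kappa},\qquad u=\frac q{\sqrt{1-q^2}},\qquad
\Omega_n=\min\left\{\frac1\kappa\log\frac1{\eta_n},\ \frac\pi{h_n}\right\},
\]
with $\Omega_n=\pi/h_n$ if $\eta_n=0$. Thus $\Omega_n$ is roughly the frequency at which $f$ falls below the error level, capped at the Nyquist frequency. Define $s_n>0$ and $E_n$ by
\begin{equation}\label{saddle}
\sinh\frac{s_nh_n}2=u\sin\frac{\Omega_nh_n}2,\qquad
E_n=\frac{2\kappa}\pi\int_0^{\Omega_n}\arcsin\Bigl(q\cos\frac{\omega h_n}2\Bigr)\df\omega.
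\end{equation}
For $s>0$, write
\[
p_s(\omega)=\frac{h_n}{2\pi}\,\frac{\sinh(sh_n)}{\cosh(sh_n)-\cos(\omega h_n)}
\]
for the periodic Poisson kernel.

\begin{thm}\label{thm:exp}
Let $m<0$, and suppose that A1 and B1 hold. Then
\begin{equation}\label{main}
\cR_n\sim\frac1{\cH_n+\cM_n},\qquad \cR_n^\Delta\sim\frac1{\cH_n^\Delta+\cM_n},
\end{equation}
where
\begin{equation}\label{Mexp}
\cM_n=\frac{4\pi^2s_n^{-2m-4}}{\kappa(1-q^2)\Gamma(-m)^2(1+e^{-s_nh_n})^2}
\exp\left\{E_n-\int_{-\Omega_n}^{\Omega_n}\log(A|\omega|^\rho)\,p_{s_n}(\omega)\,\df\omega\right\}.
\end{equation}
The two risks are attained asymptotically by generalized least squares on the observations and on the increments, respectively.
\end{thm}

\begin{remark}\label{rem:precision}
We have $s_n\asymp E_n\asymp\Omega_n$ and $\log\cM_n=E_n+O(\log\Omega_n)$. The integrand in \eqref{saddle} is the marginal value of measurement precision. While $\Omega_n<\pi/h_n$, the derivative of $E_n$ with respect to $\log(1/\eta_n)$ is $(2/\pi)\arcsin\{q\cos(\Omega_nh_n/2)\}$. It decreases to zero at the Nyquist frequency. In particular, $E_n$ is asymptotic to its value for exact observations if and only if $\liminf h_n\log(1/\tau_n^2)\ge\pi\kappa$.
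\end{remark}

For the Gaussian kernel we use instead
\begin{equation}\label{saddleG}
\Omega_n=\sqrt{2b\log\{f(0)/\eta_n\}},\qquad s_n=\sqrt{\Omega_n^3/(3\pi b)}.
\end{equation}

\begin{thm}\label{thm:gauss}
Let $m<0$, and suppose that A2 and B1 hold. Then the conclusions of Theorem~\ref{thm:exp} hold with
\begin{equation}\label{Mgauss}
\cM_n=\frac{\pi s_n^{-2m-4}}{2\Gamma(-m)^2\,\tau^2h_n}\exp\left\{-4s_n+\frac{2\Omega_n^2}{5s_n}\right\}.
\end{equation}
\end{thm}

\begin{remark}\label{rem:horizon}
Elementary integration gives
\[
f(0)\cH_n\sim\begin{cases}
T_n^{2m+3}/\{(2m+3)(m+1)^2\},&-1<m<0,\\
T_n\log^2T_n,&m=-1,\\
T_n/(m+1)^2,&m<-1,
\end{cases}
\]
and $f(0)\cH_n^\Delta\sim T_n^{2m+3}/\{(2m+3)(m+2)^2\}$ for $m>-3/2$. For $m\le-3/2$ we have $\cH_n^\Delta=O(\log T_n)$. In both theorems $\cM_n\ge h_n^{-c}$ for large $n$, so in this range $\cR_n^\Delta\sim1/\cM_n$. The horizon then has no first-order effect on the risk.
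\end{remark}

For errors of fixed variance, the exponent of $h_n$ depends only on the exponential decay rate of $f$. Put $\vartheta(\kappa)=(2/\pi)\arcsin e^{-\pi/\kappa}$ for $\kappa>0$, and $\vartheta(0)=0$.

\begin{cor}\label{cor:tails}
Let $m\le-3/2$, let $\tau_n=\tau>0$ be fixed, and suppose that B1 holds. If $f$ is continuous and positive and $-\log f(\omega)/|\omega|\to\kappa\in[0,\infty)$, then
\[
\cR_n^\Delta=h_n^{\vartheta(\kappa)+o(1)}.
\]
\end{cor}

\begin{remark}
For $\kappa>0$, the sample paths extend analytically to the strip $|\im t|<\kappa/2$, while $F$ is singular at $t=-1$. Slit the strip along the observed half-line $[0,\infty)$. The harmonic measure of the slit is $(2/\pi)\re\arcsin e^{\pi t/\kappa}$, and $\vartheta(\kappa)$ is its value at the singularity.
\end{remark}

\subsection{Examples}

The formula \eqref{Mexp} simplifies at the two ends of the range of error levels.

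\begin{prop}\label{prop:ends}
Let $m<0$, suppose that A1 and B1 hold, and write $\vartheta=\vartheta(\kappa)$.
\begin{itemize}
\item[(i)] If $\tau_n=\tau>0$ is fixed, then
\[
\cM_n\sim C_1\,(\tau^2h_n)^{-\vartheta}\left(\frac1\kappa\log\frac1{h_n}\right)^{-2m-4-\rho(1-\vartheta)},
\]
where
\[
C_1=\frac{\pi^2u^{-2m-4}}{\kappa(1-q^2)\Gamma(-m)^2A^{1-\vartheta}}
\exp\left\{\frac{2\rho}\pi\int_0^1\frac{\arctan(x/u)}x\,\df x\right\}.
\]
\item[(ii)] If $\tau_n=0$, then
\[
\cM_n=C_2\,h_n^{2m+4+\rho}\exp\left\{\frac{4\kappa\chi_2(q)}{\pi h_n}\right\},\qquad
\chi_2(q)=\sum_{j\ge0}\frac{q^{2j+1}}{(2j+1)^2},
\]
where, with $y=(1-q)/(1+q)$,
\[
C_2=\frac{\pi^2\{\log(1/y)\}^{-2m-4}}{\kappa yA\,\Gamma(-m)^2}
\exp\left\{-\frac\rho\pi\int_0^\pi\frac{(1-y^2)\log x}{1-2y\cos x+y^2}\,\df x\right\}.
\]
\end{itemize}
\end{prop}

\begin{example}[Rational quadratic kernel]
Let $K(t)=a\{1+b^2t^2/(2\gamma)\}^{-\gamma}$ with $\gamma>1/2$, and put $\kappa=\sqrt{2\gamma}/b$. Its spectral density is
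\[
f(\omega)=\frac{2a\kappa\sqrt\pi}{\Gamma(\gamma)}\Bigl(\frac{\kappa|\omega|}2\Bigr)^{\gamma-1/2}\mathsf K_{\gamma-1/2}(\kappa|\omega|),
\]
where $\mathsf K$ is the modified Bessel function. It satisfies A1 with $\rho=\gamma-1$ and $A=2\pi a(\kappa/2)^\gamma/\Gamma(\gamma)$.

For exact observations and under B1, the mesh term dominates for every $m<0$, and both minimax risks are exponentially small in $1/h_n$. In the same experiment, the estimator of \cite{s26} has only a polynomial rate in $T_n$ for $m>-1/2$ and is inconsistent for $m<-1/2$.
\end{example}

\begin{example}[Dividing $n$ observations between horizon and mesh]
Let $T_n=n^\lambda$ with $0<\lambda<1$, and let $\tau>0$ be fixed. Take $\vartheta=\vartheta(\kappa)$ under A1 and $\vartheta=1$ under A2. Then
\[
\cR_n^\Delta=n^{-\max\{(2m+3)\lambda,\ \vartheta(1-\lambda)\}+o(1)}.
\]
For $m>-3/2$, the worst choice of $\lambda$ is the one that balances the two terms. Letting $\lambda\downarrow0$ gives a better exponent than letting $\lambda\uparrow1$ exactly when $m<(\vartheta-3)/2$.
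\end{example}

Table~\ref{tab} collects the results for strongly localized drifts. The OU and Mat\'ern kernels have $\kappa=0$ in Corollary~\ref{cor:tails}.

\begin{table}[htbp]
\centering\small
\caption{Order of the minimax risk $\cR_n^\Delta$ for $m\le-3/2$ under B1. The rational quadratic rows assume $\gamma>1/2$. In the last row, $\Omega_n$ and $s_n\asymp\log^{3/4}(1/h_n)$ are given by \eqref{saddleG}.}\label{tab}
\begin{tabular}{lll}
\hline
Kernel & Errors & Order of $\cR_n^\Delta$\\
\hline
OU, Mat\'ern & fixed $\tau>0$ & $h_n^{o(1)}$\\
Rational quadratic & fixed $\tau>0$ & $h_n^{\vartheta}\{\log(1/h_n)\}^{2m+4+(\gamma-1)(1-\vartheta)}$\\
Rational quadratic & none & $h_n^{-2m-3-\gamma}\exp\{-4\kappa\chi_2(q)/(\pi h_n)\}$\\
Gaussian & fixed $\tau>0$ & $h_ns_n^{2m+4}\exp\{4s_n-2\Omega_n^2/(5s_n)\}$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

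Under A1 or A2, together with B1, the information about a decaying power drift has two asymptotically orthogonal sources. One lies at frequencies of order $1/T_n$ and reflects the size of the trend. The other lies at frequencies of order $s_n$ and reflects the singularity of the drift just outside the observation window. Theorems~\ref{thm:exp} and \ref{thm:gauss} measure both, and so determine how far the increment least squares estimator can be improved.

Kernels that give the same rates for that estimator can have very different minimax risks, as the first and last rows of Table~\ref{tab} show for the OU and Gaussian kernels. The gain from the mesh survives measurement error. It does rely on the exact analytic form of the drift, and we make no claim about a misspecified drift.

\paragraph{Future work.}
We have assumed that $m$ and the noise law are known. The cost of estimating them remains to be determined. It would also be interesting to treat drifts with complex singularities, for which the harmonic measure above suggests the exponent. Our exact asymptotics do not cover nonintegrable rational quadratic kernels, the Gaussian kernel with vanishing errors, or horizons that violate B1.

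\section{Proofs}\label{sec:proofs}

We drop the index $n$ from $h,T,\eta,\Omega$, and all statements are for large $n$. Put $\TT=[-\pi/h,\pi/h]$ and
\[
W(\omega)=\eta+\sum_{k\in\mathbb Z}f(\omega+2\pi k/h).
\]
A \emph{filter} is a function $\Pi(s)=\sum_{j=0}^nv_je^{-st_j}$ of $s\in\mathbb C$, with real coefficients. It acts on a function $G$ by $\Pi[G]=\sum_jv_jG(t_j)$. For $D\subset\TT$ let
\[
\|\Pi\|_D^2=\frac1{2\pi}\int_D|\Pi(i\omega)|^2W(\omega)\,\df\omega,\qquad \|\Pi\|=\|\Pi\|_\TT.
\]
Then $\|\Pi\|^2=v^\top\Sigma_nv$, so
\begin{equation}\label{dual}
I_n(\ell)=\max_{\Pi\ne0}\frac{\Pi[F-\ell]^2}{\|\Pi\|^2}.
\end{equation}
Differentiation in $t$ verifies the representation
\begin{equation}\label{laplace}
F(t)=\int_0^\infty(1-e^{-st})\,\nu(\df s),\qquad \nu(\df s)=\frac{e^{-s}s^{-m-2}}{\Gamma(-m)}\,\df s.
\end{equation}
We split $\TT$ into
\[
\cB=\{\omega\in\TT:\min(|\omega|,\pi/h-|\omega|)\le\sqrt\Omega\},\qquad \cB^c=\TT\setminus\cB.
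\]
The integral in \eqref{laplace} will be split at the point $\delta=\delta_n$ defined in \eqref{delta}.

\subsection{Proof of Theorems~\ref{thm:exp} and \ref{thm:gauss}}

Fix an arbitrary real sequence $\ell_n$, and set
\begin{equation}\label{Vn}
F_n(x)=T^{1/2}\{F(Tx)-\ell_n\},\quad 0<x<1,\qquad V_n=\|F_n\|_2^2/f(0)+\cM_n.
\end{equation}
We prove that $I_n(\ell_n)\sim V_n$. Since $\ell_n$ is arbitrary, the equivalence is then uniform in $\ell$. Taking $\ell=0$, and then minimizing over $\ell$, gives
\[
I_n\sim\cH_n+\cM_n,\qquad I_n^\Delta\sim\cH_n^\Delta+\cM_n.
\]
As $\cM_n\to\infty$, both theorems follow from \eqref{vantrees}. It suffices to prove $I_n(\ell_n)\sim V_n$ along a further subsequence of any given subsequence, so we pass to subsequences freely.

\medskip\noindent\underline{Upper bound on the information.}
Let $\Pi_n$ attain the maximum in \eqref{dual} at $\ell_n$, with $\|\Pi_n\|=1$. By Lemma~\ref{lem:low} and Lemma~\ref{lem:high}(i),
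\[
|\Pi_n[F-\ell_n]|\le\|\Pi_n\|_{\cB}\frac{\|F_n\|_2}{\sqrt{f(0)}}+\|\Pi_n\|_{\cB^c}\,\cM_n^{1/2}+o(V_n^{1/2}).
\]
The Cauchy--Schwarz inequality bounds the right side by $(1+o(1))V_n^{1/2}$.

\medskip\noindent\underline{Lower bound on the information.}
By the last assertion of Lemma~\ref{lem:low}, we may assume that $F_n/V_n^{1/2}\to\psi$ in $L^2(0,1)$ and $\cM_n/V_n\to\alpha$. Then $\|\psi\|_2^2/f(0)+\alpha=1$.

Take a nonzero real $\varphi\in C_c^\infty(0,1)$, and let $\Pi_n^{(1)}$ have coefficients $v_j=T^{1/2}\varphi(j/n)/n$. Riemann sums give, locally uniformly in $z$,
\[
T^{-1/2}\Pi_n^{(1)}(z/T)\to\int_0^1e^{-zx}\varphi(x)\,\df x,
\]
and also
\[
\frac1{2\pi}\int_\TT|\Pi_n^{(1)}(i\omega)|^2\df\omega=\frac1h\sum_jv_j^2\to\|\varphi\|_2^2.
\]
By Plancherel's theorem, the part of the last integral outside $|\omega|\le R/T$ tends to zero as first $n\to\infty$ and then $R\to\infty$. Lemma~\ref{lem:factor}(i) therefore gives
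\[
\|\Pi_n^{(1)}\|^2\to f(0)\|\varphi\|_2^2,\qquad \|\Pi_n^{(1)}\|_{\cB^c}\to0.
\]
Lemmas~\ref{lem:low} and \ref{lem:high}(i) now yield $\Pi_n^{(1)}[F-\ell_n]/V_n^{1/2}\to\langle\varphi,\psi\rangle$.

Let $\Pi_n^{(2)}$ be the filter of Lemma~\ref{lem:high}(ii). Since $\|\Pi_n^{(2)}\|_{\cB}\to0$, its limit function in Lemma~\ref{lem:low} is zero. Hence $\Pi_n^{(2)}[F-\ell_n]/V_n^{1/2}\to-\sqrt\alpha$.

The first filter is asymptotically carried by $\cB$ and the second by $\cB^c$, so their inner product tends to zero. Using $\Pi_n^{(1)}-\sqrt\alpha\,\Pi_n^{(2)}$ in \eqref{dual}, we obtain
\[
\liminf_{n\to\infty}\frac{I_n(\ell_n)}{V_n}\ge\frac{(\langle\varphi,\psi\rangle+\alpha)^2}{f(0)\|\varphi\|_2^2+\alpha}.
\]
The right side tends to one as $\varphi\to\psi/f(0)$ in $L^2(0,1)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ends}}

(i) Here $\kappa\Omega=\log\{1/(\tau^2h)\}$ and $\Omega^3h^2\to0$. By \eqref{saddle}, $s_n\sim u\Omega$ and $E_n=\vartheta\kappa\Omega+o(1)$. Formula \eqref{harmonic} below gives $\int_{-\Omega}^\Omega p_{s_n}=1-\vartheta+O(\Omega^2h^2)$. Also $\Omega p_{s_n}(\Omega x)\to u/\{\pi(u^2+x^2)\}$, boundedly on $[-1,1]$. Hence
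\[
\int_{-\Omega}^\Omega\log(A|\omega|^\rho)p_{s_n}(\omega)\,\df\omega
=(1-\vartheta)\log(A\Omega^\rho)+\frac{2\rho}\pi\int_0^1\frac{u\log x}{u^2+x^2}\,\df x+o(1).
\]
Integrate the last term by parts and substitute in \eqref{Mexp}.

(ii) Here $\Omega=\pi/h$ and $e^{-s_nh}=y$. Termwise integration of the arcsine series gives $\int_0^{\pi/2}\arcsin(q\cos x)\,\df x=\chi_2(q)$, so $E_n=4\kappa\chi_2(q)/(\pi h)$. Substitute $x=\omega h$ in \eqref{Mexp} and use $(1-q^2)(1+y)^2=4y$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:tails}}

Increasing $f$ increases $\Sigma_n$ and so decreases $I_n^\Delta$. If $0<\kappa'<\kappa<\kappa''$, then
\[
ce^{-\kappa''|\omega|}\le f(\omega)\le Ce^{-\kappa'|\omega|},\qquad \omega\in\R.
\]
Both bounds are densities that satisfy A1. By Theorem~\ref{thm:exp}, Remark~\ref{rem:horizon} and Proposition~\ref{prop:ends}(i),
\[
h^{-\vartheta(\kappa')+o(1)}\le I_n^\Delta\le h^{-\vartheta(\kappa'')+o(1)}.
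\]
Let $\kappa',\kappa''\to\kappa$ and apply \eqref{vantrees}. If $\kappa=0$, use only the upper bound on $I_n^\Delta$, together with $\cR_n^\Delta\le|\Xi|^2$. \hfill$\square$

\subsection{Auxiliary lemmas}

Throughout this subsection, B1 and one of A1, A2 are in force. Put $\widetilde f(\omega)=A(1+|\omega|)^\rho e^{-\kappa|\omega|}$ under A1, and $\widetilde f=f$ under A2. Let $w=\eta+\widetilde f$ on $\TT$, extended with period $2\pi/h$. Expand the even function $g=-\log w$ as $g_0+2\sum_{j\ge1}g_j\cos(\omega t_j)$, and define
\[
\Lambda(s)=\frac{g_0}2+\sum_{j\ge1}g_je^{-st_j},\qquad \re s\ge0.
\]
Since $g$ is Lipschitz, the series converges absolutely. Thus $\Lambda$ is analytic for $\re s>0$, continuous up to the boundary and real on $[0,\infty)$. Moreover, $2\re\Lambda$ is the Poisson integral of $g$ in the right half-plane. In particular,
\[
|e^{-\Lambda(i\omega)}|^2=w(\omega),\qquad 2\Lambda(s)=\int_\TT g\,p_s\,\df\omega\quad(s>0).
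\]
For $x>0$, put $\sigma(x)^2=h/(1-e^{-2xh})$. We shall use
\begin{equation}\label{simple}
\sigma(x)^2\le h+\frac1{2x},\qquad p_x(\omega)\le\frac1{2\pi}\Bigl(h+\frac2x\Bigr),\qquad\int_\TT p_x\,\df\omega=1.
\end{equation}

\begin{lem}\label{lem:factor}
There is a constant $C_0\ge1$ such that the following statements hold, with $L=C_0$ under A1 and $L=C_0\Omega$ under A2.
\begin{itemize}
\item[(i)] $W\asymp w$ uniformly on $\TT$, and $W/w\to1$ uniformly on $\cB^c$. The function $W$ is uniformly bounded, and $W\to f(0)$ uniformly on $|\omega|\le R/T$ for each fixed $R$.
\item[(ii)] $|g(\omega)-g(\omega')|\le L\min(|\omega-\omega'|,\Omega)$ for all real $\omega,\omega'$.
\item[(iii)] If $\re s,\re s'\ge0$ and $d=|s-s'|>0$, then
\[
|\Lambda(s)-\Lambda(s')|\le CLd\log(2+\Omega/d).
\]
\item[(iv)] For every filter $\Pi$ and $\re s>0$,
\[
|\Pi(s)|\le C\|\Pi\|\,\sigma(\re s)\,e^{\re\Lambda(s)}.
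\]
Uniformly over filters and real $s\ge s_n/2$,
\[
|\Pi(s)|\le\{\|\Pi\|_{\cB^c}+o(1)\|\Pi\|\}\,\sigma(s)\,e^{\Lambda(s)}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Under A1 we have $f\asymp\widetilde f$ on $\R$, $f/\widetilde f\to1$ at infinity, and
\begin{equation}\label{decay}
\widetilde f(\omega+d)\le Ce^{-\kappa d/2}\widetilde f(\omega),\qquad \omega,d\ge0.
\end{equation}
For $\omega\in\TT$, the terms of $W$ with $k\ne0$ therefore sum to at most $C\widetilde f(\omega)e^{-\kappa(\pi/h-|\omega|)}$. Under A2 they sum to at most $Ce^{-\pi^2/(2bh^2)}=o(\eta)$. The assertions follow, since $\eta\to0$ and $\Omega\to\infty$.

(ii) Under A1, $|g'|\le\kappa+|\rho|$ almost everywhere. Also $\eta\le e^{-\kappa\Omega}$, with equality if $\Omega<\pi/h$. Together with \eqref{decay}, this gives
\begin{equation}\label{gsplit}
g(\omega)=\kappa\min(|\omega|,\Omega)+g^\ast(\omega),\qquad |g^\ast|\le C\log\Omega\quad\text{on }\TT.
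\end{equation}
Under A2,
\begin{equation}\label{gG}
g(\omega)=\log(1/\eta)-\log\{1+e^{(\Omega^2-\omega^2)/(2b)}\}\quad\text{on }\TT.
\end{equation}
So $|g'|\le C\Omega$, and the oscillation of $g$ is at most $C\Omega^2$. In both cases (ii) follows.

(iii) Differentiating the Poisson integral gives
\[
\Lambda'(s)=-\frac1{2\pi}\int_\R\frac{g(\omega)-g(\im s)}{(s-i\omega)^2}\,\df\omega,
\]
where the constant may be subtracted because $\int_\R(s-i\omega)^{-2}\df\omega=0$. By (ii),
\[
|\Lambda'(s)|\le CL\int_0^\infty\frac{\min(x,\Omega)}{(\re s)^2+x^2}\,\df x\le CL\log\Bigl(2+\frac\Omega{\re s}\Bigr).
\]
Integrate along the polygonal path $s,\ s+d,\ s'+d,\ s'$.

(iv) The function $\Pi e^{-\Lambda}$ is analytic in $e^{-sh}$ on the unit disc and continuous on its closure. Cauchy's formula reads
\[
\Pi(s)e^{-\Lambda(s)}=\frac1{2\pi}\int_\TT\Pi(i\omega)e^{-\Lambda(i\omega)}\frac h{1-e^{-(s-i\omega)h}}\,\df\omega.
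\]
The squared modulus of the last factor is $2\pi\sigma(\re s)^2p_{\re s}(\omega-\im s)$. The first bound follows from the Cauchy--Schwarz inequality and (i).

For the second, apply Cauchy--Schwarz separately on $\cB^c$ and $\cB$. On $\cB^c$, use $W/w\to1$. On $\cB$, note that $s_n\ge c\Omega$ and $h\le\pi/\Omega$, so \eqref{simple} gives
\begin{equation}\label{massB}
\int_{\cB}p_s\,\df\omega\le C\Omega^{-1/2},\qquad s\ge s_n/2.
\end{equation}
\end{proof}

Define
\begin{equation}\label{delta}
\delta=\frac1{L\log\Omega},\qquad S=\{s\in\R:|s-s_n|\le s_n^{3/5}\}.
\end{equation}
Under A1, $c\log(1/h)\le\Omega\le\pi/h$. Under A2, $\Omega\asymp\sqrt{\log(1/h)}$. In both cases B1 implies
\begin{equation}\label{long}
L\log(\Omega T)/T\to0,\qquad\text{and hence}\qquad T\delta\to\infty.
\end{equation}
The formulas \eqref{Mexp} and \eqref{Mgauss} also give $\cM_n\ge h^{-c}$, so that
\begin{equation}\label{Mlarge}
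\log T=o(\cM_n^{1/2}).
\end{equation}

\begin{lem}\label{lem:saddle}
We have
\[
\int_S\sigma(s)e^{\Lambda(s)}\nu(\df s)\sim\cM_n^{1/2},\qquad
\int_{[\delta,\infty)\setminus S}\sigma(s)e^{\Lambda(s)}\nu(\df s)=o(\cM_n^{1/2}).
\]
\end{lem}

\begin{proof}
In each setting we write $2\Lambda=U+r$ on $(0,\infty)$, with $U$ concave and $|r|\le C\log s_n$. We show that, uniformly on $S$,
\begin{equation}\label{local}
U(s)-2s=E_n-\frac{d_n}2(s-s_n)^2+o(1),\qquad r(s)=r_n+o(1),
\end{equation}
for numbers $E_n$, $r_n$ and $d_n\asymp1/s_n$ that satisfy
\begin{equation}\label{Mform}
\cM_n\sim\frac{4\pi\sigma(s_n)^2s_n^{-2m-4}}{d_n\Gamma(-m)^2}\,e^{E_n+r_n}.
\end{equation}

These facts imply the lemma. Indeed, $\sigma(s)\sim\sigma(s_n)$ and $s\sim s_n$ uniformly on $S$, so the first assertion is a Gaussian integral. Outside $S$, concavity and \eqref{local} give
\[
U(s)-2s\le E_n-cs_n^{-2/5}|s-s_n|.
\]
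For $s\ge\delta$, the remaining factor $\sigma(s)s^{-m-2}e^{r(s)/2}$ is at most $s_n^C(1+s)^C$. The second integral is thus at most $s_n^C\exp(E_n/2-cs_n^{1/5})$, whereas $\cM_n\ge s_n^{-C}e^{E_n}$.

\medskip\noindent\underline{Under A1.}
Let $U$ and $r$ be the Poisson integrals of the two terms in \eqref{gsplit}. On $\TT$,
\[
\min(|\omega|,\Omega)=\frac2{\pi h}\sum_{j\ge1}\frac{(1-\cos j\Omega h)(1-\cos j\omega h)}{j^2}.
\]
The Poisson integral replaces $\cos j\omega h$ by $e^{-jsh}$. Differentiating and summing the series, we get
\[
U'(s)=\frac\kappa\pi\log\left\{1+\frac{\sin^2(\Omega h/2)}{\sinh^2(sh/2)}\right\}.
\]
Hence $U$ is concave, $U'(s_n)=2$ by \eqref{saddle}, and
\[
d_n:=-U''(s_n)=\frac\kappa\pi(1-q^2)\,h\coth\frac{s_nh}2\asymp\frac1{s_n}.
\]

To evaluate $\max_s\{U(s)-2s\}$, regard it for fixed $h$ as a function of $\Omega\in(0,\pi/h]$. It tends to zero as $\Omega\downarrow0$, because $0\le U\le\kappa\Omega$. Its derivative is $\partial_\Omega U$ evaluated at the maximizer $s_n$, which is $\kappa$ times
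\begin{equation}\label{harmonic}
\int_{\Omega<|\omega|\le\pi/h}p_{s_n}\,\df\omega
=\frac2\pi\arctan\Bigl(\tanh\frac{s_nh}2\cot\frac{\Omega h}2\Bigr)
=\frac2\pi\arcsin\Bigl(q\cos\frac{\Omega h}2\Bigr).
\end{equation}
The maximum is therefore the number $E_n$ of \eqref{saddle}.

The functions $U$ and $r$ are restrictions of harmonic functions on the half-plane that are bounded by $\kappa\Omega$ and $C\log\Omega$. Thus $|U'''(s)|\le C\Omega/s^3$ and $|r'(s)|\le C(\log\Omega)/s$. As $s_n\asymp\Omega$, this proves \eqref{local} with $r_n=r(s_n)$.

It remains to evaluate $r_n$. Uniformly on $\sqrt\Omega\le|\omega|\le\Omega-\sqrt\Omega$ we have $\eta=o(\widetilde f)$, so $g^\ast=-\log(A|\omega|^\rho)+o(1)$. Uniformly on $\Omega+\sqrt\Omega\le|\omega|\le\pi/h$ we have $\widetilde f=o(\eta)$ by \eqref{decay}, so $g^\ast=o(1)$. The rest of $\TT$ has measure $O(\sqrt\Omega)$, and $p_{s_n}\le C/\Omega$. Its contribution to $r_n$, and to the integral in \eqref{Mexp}, is $O(\Omega^{-1/2}\log\Omega)$. Hence
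\[
r_n=-\int_{-\Omega}^\Omega\log(A|\omega|^\rho)\,p_{s_n}(\omega)\,\df\omega+o(1).
\]
Finally, $\sigma(s_n)^2/d_n=\pi/\{\kappa(1-q^2)(1+e^{-s_nh})^2\}$, which gives \eqref{Mform}.

\medskip\noindent\underline{Under A2.}
By \eqref{gG}, on $\TT$,
\[
g(\omega)=\log\frac1\eta-\frac{(\Omega^2-\omega^2)_+}{2b}-\log\{1+e^{-|\Omega^2-\omega^2|/(2b)}\}.
\]
The last logarithm is at most $\log2$ and has integral $O(1/\Omega)$. The kernel $p_s$ is the periodization of $s/\{\pi(s^2+\omega^2)\}$, and on $\TT$ the two differ by at most $Ch$, uniformly in $s>0$. Put
\begin{align*}
U(s)&=\log\frac1\eta-\frac1{2\pi b}\int_{-\Omega}^\Omega\frac{s(\Omega^2-\omega^2)}{s^2+\omega^2}\,\df\omega\\
&=\log\frac1\eta-\frac1{\pi b}\Bigl\{(s^2+\Omega^2)\arctan\frac\Omega s-s\Omega\Bigr\}.
\end{align*}
Since $h\Omega^3\to0$, the remainder $r=2\Lambda-U$ is bounded and tends to zero uniformly on $S$. The function $U$ is concave, because
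\[
U''(s)=-\frac2{\pi b}\Bigl\{\arctan\frac\Omega s-\frac{s\Omega}{s^2+\Omega^2}\Bigr\}<0.
\]
On $S$, the arctangent series and \eqref{saddleG} give
\[
U(s)-2s=\log\frac1\eta-4s_n-\frac{2(s-s_n)^2}s+\frac{2\Omega^2s_n^2}{5s^3}+O(\Omega^7/s_n^5).
\]
Here $\Omega\asymp s_n^{2/3}$, so the last term is $O(s_n^{-1/3})$. Replacing $s$ by $s_n$ in the two denominators causes errors $O(s_n^{-1/5})$ and $O(s_n^{1/3-2/5})$. Thus \eqref{local} holds with
\[
E_n=\log\frac1\eta-4s_n+\frac{2\Omega^2}{5s_n},\qquad d_n=\frac4{s_n},\qquad r_n=0.
\]
Since $\sigma(s_n)^2\sim1/(2s_n)$, \eqref{Mform} follows.
\end{proof}

\begin{lem}\label{lem:high}
\leavevmode
\begin{itemize}
\item[(i)] For filters with $\|\Pi_n\|=O(1)$,
\[
\Bigl|\int_\delta^\infty\Pi_n\,\df\nu\Bigr|\le\{\|\Pi_n\|_{\cB^c}+o(1)\}\,\cM_n^{1/2}.
\]
\item[(ii)] There are filters with $\|\Pi_n\|\to1$, $\|\Pi_n\|_{\cB}\to0$ and $\int_\delta^\infty\Pi_n\,\df\nu\sim\cM_n^{1/2}$.
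\end{itemize}
\end{lem}

\begin{proof}
(i) Apply the second bound of Lemma~\ref{lem:factor}(iv) on $S$ and the first bound outside $S$. Then use Lemma~\ref{lem:saddle}.

(ii) For $\re s\ge0$, let
\[
k(s)=\frac h{\sigma(s_n)(1-e^{-(s+s_n)h})},\qquad G(s)=k(s)e^{\Lambda(s)}.
\]
Then $|G(i\omega)|^2w(\omega)=2\pi p_{s_n}(\omega)$, and $k(s)\sim\sigma(s)$ uniformly on $S$. We construct filters such that
\begin{equation}\label{approx}
\sup_{\re s\ge0}|\Pi_n(s)/G(s)-1|\to0.
\end{equation}
The two assertions on norms then follow from Lemma~\ref{lem:factor}(i) and \eqref{massB}. The assertion on the integral follows from Lemma~\ref{lem:saddle} and the first bound of Lemma~\ref{lem:factor}(iv).

Put $J=\lceil L\Omega\rceil$ and
\[
\Phi(x)=c_nT\sinc^4(Tx/8)\prod_{j=1}^J\sinc^2(eLx/j),\qquad x\in\R,
\]
where $c_n$ is chosen so that $\int\Phi=1$. Since $L/T\to0$ and $\sum j^{-2}<\infty$, the product over $j$ tends to one uniformly on $|x|\le1/T$. Hence $c_n\le C$. Each factor with $j\le L|x|$ is at most $e^{-2}$, so
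\begin{equation}\label{ingham}
0\le\Phi(x)\le CT\sinc^4(Tx/8)\,e^{-L\min(|x|,\Omega)}.
\end{equation}
The Fourier transform $\widehat\Phi$ is real and vanishes for $|t|>T/2+2eL(1+\log J)$. By \eqref{long}, this bound is less than $T$.

Write $G(s)=\sum_{j\ge0}G_je^{-st_j}$, with real $G_j$, and let $\Pi_n$ have coefficients $G_j\widehat\Phi(t_j)$. They vanish for $j>n$, so $\Pi_n$ is a filter, and
\[
\Pi_n(i\omega)=\int_\R G(i\omega-ix)\Phi(x)\,\df x.
\]
Let $\zeta=\log G(i\omega-ix)-\log G(i\omega)$, using the analytic logarithm of $G$. We have $|(\log k)'|\le1/s_n\le1$ and $|k(i\omega-ix)/k(i\omega)|\le1+|x|$. Parts (ii) and (iii) of Lemma~\ref{lem:factor} therefore give
\[
|\zeta|\le CL|x|\log(2+\Omega/|x|),\qquad e^{\re\zeta}\le(1+|x|)\,e^{L\min(|x|,\Omega)}.
\]
Since $|e^\zeta-1|\le|\zeta|\max(1,e^{\re\zeta})$, \eqref{ingham} yields
\begin{align*}
\left|\frac{\Pi_n(i\omega)}{G(i\omega)}-1\right|
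&\le CL\int_\R T\sinc^4(Tx/8)\,|x|(1+|x|)\log(2+\Omega/|x|)\,\df x\\
&\le\frac{CL\log(\Omega T)}T.
\end{align*}
This tends to zero by \eqref{long}. The function $\Pi_n/G$ is analytic in $e^{-sh}$ on the unit disc and continuous on its closure, so the maximum principle gives \eqref{approx}.
\end{proof}

\begin{lem}\label{lem:low}
Let $F_n$ and $V_n$ be as in \eqref{Vn}, and let $\Pi_n$ be filters with $\|\Pi_n\|=O(1)$. Every subsequence has a further subsequence along which, for some real $\varphi\in L^2(0,1)$,
\begin{gather}
T^{-1/2}\Pi_n(z/T)\to\int_0^1e^{-zx}\varphi(x)\,\df x\quad\text{locally uniformly in }z\in\mathbb C,\label{low1}\\
f(0)\|\varphi\|_2^2\le\liminf\|\Pi_n\|_{\cB}^2,\label{low2}\\
\Pi_n[F-\ell_n]=\langle\varphi,F_n\rangle-\int_\delta^\infty\Pi_n\,\df\nu+o(V_n^{1/2}).\label{low3}
\end{gather}
Moreover, the sequence $F_n/V_n^{1/2}$ is relatively compact in $L^2(0,1)$.
\end{lem}

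\begin{proof}
Put $\phi_n(z)=T^{-1/2}\Pi_n(z/T)$. We have $\Lambda(0)=O(1)$, so Lemma~\ref{lem:factor}(iii) shows that $|\Lambda(s)|\le C$ for $|s|\le\delta$, $\re s\ge0$. Apply Lemma~\ref{lem:factor}(iv) to $\Pi_n$ and to the reversed filter $e^{-sT}\Pi_n(-s)$, which has the same norm. With \eqref{simple}, this gives
\begin{equation}\label{phibound}
|\phi_n(z)|\le C|\re z|^{-1/2}\max(1,e^{-\re z}),\qquad |z|\le T\delta,\quad\re z\ne0.
\end{equation}
The function $|\re z|^{-1/2}$ is locally integrable in the plane. The mean value property on unit discs therefore gives $|\phi_n(z)|\le C\max(1,e^{-\re z})$ for $|z|\le T\delta-1$.

As $T\delta\to\infty$, Montel's theorem provides a subsequence converging locally uniformly to an entire function $\phi$. It satisfies the same bound and is real on $\R$. By Lemma~\ref{lem:factor}(i), for each $R$,
\[
\frac{f(0)}{2\pi}\int_{-R}^R|\phi(ix)|^2\df x=\lim\|\Pi_n\|_{[-R/T,R/T]}^2\le\liminf\|\Pi_n\|_{\cB}^2.
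\]
Thus $e^{z/2}\phi(z)$ has exponential type at most $1/2$ and is square integrable on the imaginary axis. The Paley--Wiener and Plancherel theorems give \eqref{low1} and \eqref{low2}.

Put $\beta_n=T^{1/2}\{F(T)-\ell_n\}$. By \eqref{laplace},
\[
F(t)-F(T)=\int_0^\infty(e^{-sT}-e^{-st})\,\nu(\df s).
\]
Apply $\Pi_n$ and substitute $z=sT$. This gives
\begin{equation}\label{split}
\Pi_n[F-\ell_n]+\int_\delta^\infty\Pi_n\,\df\nu=\beta_n\phi_n(0)+T^{m+3/2}Q_n,
\end{equation}
where
\[
Q_n=\int_0^\infty\bigl\{e^{-z}\phi_n(0)-\phi_n(z)1_{\{z\le T\delta\}}\bigr\}\,\frac{e^{-z/T}z^{-m-2}}{\Gamma(-m)}\,\df z.
\]
By Cauchy's estimate near zero and by \eqref{phibound}, the expression in braces is at most $C\min(z,z^{-1/2})$ in absolute value.

Suppose first that $-3/2<m<0$. Dominated convergence and Fubini's theorem give $Q_n\to\langle\varphi,\overline F\rangle$, where
\[
\overline F(x)=\int_0^\infty(e^{-z}-e^{-zx})\frac{z^{-m-2}}{\Gamma(-m)}\,\df z=-\int_x^1t^m\,\df t
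\]
belongs to $L^2(0,1)$. On the other hand,
\[
F_n(x)=\beta_n-T^{m+3/2}\int_x^1(t+1/T)^m\,\df t=\beta_n+T^{m+3/2}\{\overline F(x)+o(1)\},
\]
where the remainder tends to zero in $L^2(0,1)$. The functions $1$ and $\overline F$ are linearly independent, so
\[
|\beta_n|+T^{m+3/2}\le C\|F_n\|_2\le CV_n^{1/2}.
\]
Since $\phi_n(0)\to\langle\varphi,1\rangle$, \eqref{split} now gives \eqref{low3}. The expansion of $F_n$ also gives the relative compactness.

Suppose next that $m\le-3/2$. The bound on the expression in braces gives $T^{m+3/2}Q_n=O(\log T)$. Also
\[
\|F_n-\beta_n\|_2^2\le C\int_0^T(1+t)^{2m+2}\,\df t=O(\log T).
\]
By \eqref{Mlarge}, both $T^{m+3/2}Q_n$ and $\|F_n-\beta_n\|_2$ are $o(V_n^{1/2})$. Hence $\beta_n=O(V_n^{1/2})$, and \eqref{low3} and the relative compactness follow as before.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bks20} Borichev, A., Kononova, A. and Sodin, M. (2020). Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes. {\it Israel J. Math.} {\bf 240}, 725--743.
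\bibitem{dz21} Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.
\bibitem{gl95} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
\bibitem{gh20} Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. {\it Inverse Problems} {\bf 36}, 035001.
\bibitem{gr57} Grenander, U. and Rosenblatt, M. (1957). {\it Statistical Analysis of Stationary Time Series}. Wiley, New York.
\bibitem{g26} Gubkin, P. (2026). Christoffel functions of measures on the real line with divergent logarithmic integral. arXiv:2608.14834.
\bibitem{i34} Ingham, A. E. (1934). A note on Fourier transforms. {\it J. London Math. Soc.} {\bf 9}, 29--32.
\bibitem{l08} Lubinsky, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. {\it J. Anal. Math.} {\bf 106}, 373--394.
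\bibitem{qbl26} Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
\bibitem{s25} Shimizu, Y. (2025). M-estimation for Gaussian processes with time-inhomogeneous drifts from high-frequency data. arXiv:2508.01164.
\bibitem{s26} Shimizu, Y. (2026). Local increment inference for time-inhomogeneous drift in Gaussian processes. arXiv:2606.05681.
\bibitem{t20} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT Numer. Math.} {\bf 60}, 901--915.
\bibitem{xs17} Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. {\it SIAM/ASA J. Uncertain. Quantif.} {\bf 5}, 138--175.
\end{thebibliography}

\end{document}
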